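# Two Agents Traverse an Anonymous Maze in Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pipes and caves, junctions look alike and often cannot be marked, so an agent cannot tell when it has walked around a cycle. We study multi-agent maze traversal in such anonymous graphs. Agents see local port numbers, communicate locally, and must avoid collisions. They may use randomness, and their memory and message length are unrestricted. We give an algorithm by which any $n\ge2$ agents reach a hidden goal in an unknown maze with $m$ edges in expected makespan $2n+m^{1+o(1)}$. Its core is a solver that explores any connected anonymous graph with one movable pebble in $m^{1+o(1)}$ expected moves, whereas the known one-pebble bounds are quadratic on sparse graphs. We also prove that algorithms that keep the communication graph connected, and in particular a lone agent, need worst-case expected makespan $\Omega(m^2/(n(\log\log m)^2))$ whenever $m/n$ exceeds a constant. Thus two agents suffice for almost-linear time, one does not, and the two must be allowed to separate.

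## 1 Introduction

Robots sent into a pipe network or a cave have no map, little room to pass one another, and a short communication range. Often they also cannot recognize a junction that they have visited before. This is harmless in a tree, but it disables the standard search methods once the environment has cycles.

Such environments are modeled as *anonymous* graphs, whose nodes carry no names and cannot be marked. In a graph with node set $\mathcal V$ and $m$ edges, a random walk finds any node in $O(|\mathcal V|m)$ expected moves [1], and a Metropolis walk needs $O(|\mathcal V|^2)$ [10,14]. An agent with one movable pebble can map the graph in $O(|\mathcal V|m)$ moves [6]. To our knowledge, these are the best published bounds for one pebble or two agents. All are quadratic on sparse graphs, whereas Trémaux's algorithm, which marks passages, needs $2m$ moves.

Related work asks what pebbles or partners can achieve in directed graphs [2] or with little memory [5,7]. For a single *deterministic* agent without a pebble, quadratic lower bounds follow from two-sheet covers [3,15].

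In Multi-Agent Maze Traversal (MAMT) [9,16], $n$ agents enter an unknown graph one by one and must reach a hidden goal without collisions. Rau et al. [16] reduce MAMT on general graphs to single-agent search. One agent at a time runs a maze solver, and the others follow while keeping communication connected. The makespan is at most the solver's time plus $2(n-1)$. Their coordination needs only local labels, but two of their three solvers must recognize visited nodes, and the third is the random walk. This leaves open whether a team can traverse a cyclic maze quickly using local sensing alone.

This paper makes three contributions. Let
$$\xi(m)=\exp\big(C(\log m)^{2/3}(\log\log m)^{1/3}\big)=m^{o(1)},$$
where $C$ is an absolute constant that may change between statements.

(i) We give a randomized solver with one pebble and unrestricted memory that finds any node in $O(m\,\xi(m))$ expected moves. Within the same bound it can visit all nodes and halt, with any fixed error probability and without knowing $m$.

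(ii) We obtain a collision-free MAMT algorithm with expected makespan $2n+O(m\,\xi(m))$ for every $n\ge2$. A path requires $2(n-1)+m$ steps even with full knowledge.

(iii) We prove that randomized algorithms that maintain connected communication need expected makespan $\Omega(m^2/(n(\log\log m)^2))$ on some mazes of maximum degree three, whenever $m/n$ exceeds a constant.

Several ingredients have earlier sources. Linking random landmarks by short walks is due to Broder et al. [4], and our Poisson family of walks is a finite analogue of random interlacements [17]. Choosing long links according to ball sizes appears in rank-based small-world models [12]. The lower bound combines two-sheet covers [3] with a contraction of words modeled on Grigorchuk's groups [8].

Section 2 states the model, Section 3 presents and analyzes the solver, Section 4 proves the three results, and Section 5 concludes.

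## 2 Problem Formulation

The maze is a finite, simple, connected graph $\mathcal G$ with $m$ edges. It has a start node $s$, which is a leaf, and a goal $g\ne s$. We formalize local labels in the standard way. The edges at a node $v$ have fixed *port numbers* $1,\dots,\deg v$, which are the same for all agents. An agent sees the degree of its node and the port by which it entered.

The remaining rules are those of [16].

- All $n$ agents begin at $s$, and one is active. Whenever an active agent leaves $s$, a waiting agent becomes active there.
- In each time step, an active agent stays or crosses an edge. Except at $g$, two active agents may not share a node, and no agent may enter a node in the step in which another leaves it.
- Agents have distinct IDs. Each senses which ports lead to occupied nodes and which port, if any, leads to $g$.
- Two agents can communicate if they are adjacent or have a common unoccupied neighbor. The receiver learns the port on which a message arrives.

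Agents know neither $m$ nor $n$. They can make random choices, and their memory, computation, and message length are unrestricted. The *makespan* is the first time at which all agents are at $g$. An algorithm is *cohesive* if the communication graph of the active agents is always connected until some agent reaches $g$.

We also consider a single *walker* with one pebble. It can drop the pebble, see it when on the same node, and pick it up. Its cost is the number of edges crossed. Logarithms are binary.

## 3 Algorithm Design

The walker simulates a Markov chain that has hitting time $O(m)$ and whose steps cost $m^{o(1)}$ moves on average. The chain is built in levels. Each level adds rare long jumps, which it finds by mapping a small part of a random coarse version of the maze.

*Chains and samplers.* A *dart* is a node together with one of its ports. Let $\Omega$ be the set of the $2m$ darts. The walker occupies a dart by standing on the node and remembering the port. A *chain* is a symmetric stochastic matrix on $\Omega$.

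A *sampler* for a chain $P$ takes the walker from a dart $x$ to a dart $y$ with probability $P(x,y)$. It begins and ends with the pebble in hand. It also returns a *route*, that is, the port sequence of some walk from $x$ to $y$. The route may be much shorter than the walk actually performed.

Suppose that the chains $Q_i$ have samplers, and let $\mathcal L=\sum_i\alpha_i(I-Q_i)$ with $\alpha_i\ge0$. Then $e^{-\mathcal L}$ is a chain. To sample it, simulate independent Poisson clocks of rates $\alpha_i$ for one unit of time, call the sampler of $Q_i$ at each ring of clock $i$, and concatenate the routes.

*Parameters.* For an integer $N$, put
$$w=\lceil\log^2N\rceil,\quad h=\Big\lceil\Big(\frac{\log N}{\log\log N}\Big)^{1/3}\Big\rceil,\quad K=w^h,\quad M=K^h,\quad \lambda=w^4,\quad \beta=2w^5 .$$
We assume that $N$ exceeds a large absolute constant, so that $M\le N$. Every fixed power of $w$ is $o(K)$. All asymptotic estimates in this section are as $N\to\infty$ and are uniform over graphs. In particular, $N$ need not bound the size of the graph.

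*Base level.* The chain $Q_{\rm flip}$ crosses the dart's edge and selects the entry port. The chain $Q_{\rm turn}$ selects a uniformly random port at the current node. The base level has scale $S=2$ and chain $e^{-\mathcal L_0}$, where
$$\mathcal L_0=8(I-Q_{\rm flip})+8(I-Q_{\rm turn}).$$

*Coarse graph.* Consider a level with chain $P$ and scale $S$. A *strand* is a sequence $\gamma=(\gamma_1,\dots,\gamma_S)$ of darts. Let $n_\gamma(x)$ be the number of its positions that hold $x$, and put
$$\mu(\gamma)=\frac1S\prod_{t<S}P(\gamma_t,\gamma_{t+1}).$$
To *draw a strand through $x$*, choose a uniformly random position $t$, called the *anchor*, and set $\gamma_t=x$. Then fill the two sides by independent runs of $P$ from $x$. By symmetry of $P$, each pair $(\gamma,t)$ with $\gamma_t=x$ has probability $\mu(\gamma)$. In particular, $\sum_\gamma\mu(\gamma)n_\gamma(x)=1$.

Let $\Pi$ contain an independent Poisson$(\lambda\mu(\gamma))$ number of copies of each strand $\gamma$. Independently of $\Pi$ and of the other darts, make each dart a *landmark* with probability $p=1-e^{-\beta w/S}$. The *coarse graph* $H$ has the members of $\Pi$ as nodes. Two of them are adjacent if they share a landmark.

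Write $B(a,R)$ for the ball of radius $R$ around $a$ in $H$. Let $D_\ell(a)$ be the largest ball around $a$ with at most $\ell$ nodes. Distinct nodes $a,b$ are *$\ell$-mutual* if $b\in D_\ell(a)$ and $a\in D_\ell(b)$. Let $A_\ell$ be the symmetric stochastic matrix that has entry $1/\ell$ for each $\ell$-mutual pair and its remaining mass on the diagonal.

*Jumps.* An $\ell$-jump from $x$ draws a strand $a$ through $x$ and adds it to a fresh $\Pi$ with fresh landmarks. It then chooses $b$ according to $A_\ell(a,\cdot)$ and ends at a uniformly random position of $b$. Let $W_\ell$ be its transition matrix, which Lemma 1 shows to be symmetric.

The next level has scale $S'=SM/K$ and chain $P'=e^{-\mathcal L'}$, where
$$\mathcal L'=K^6\Big[(I-P)+\sum_{i=1}^h\frac{I-W_{K^i}}{SK^i}\Big].\tag{1}$$
Let $P_N$ be the chain of the first level whose scale is at least $N$.

*Using the pebble.* During a jump, the routes returned by the sampler of $P$ form a tree in the walker's memory, called the *record*. Every position of every strand drawn so far is a point of the record together with a port number. If the record has total length $L$, the walker can travel between any two of its points in at most $L$ moves.

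To *test* a position, the walker goes there, drops the pebble, tours the record, and picks the pebble up. This takes at most $3L$ moves and identifies all recorded positions that hold the same dart. A test only replays stored routes and calls no sampler. Hence all levels can share one pebble.

Algorithm 1 generates only the part of $H$ that the jump needs.

**Algorithm 1: Jump($\ell$)**

```
 1  draw a strand a through the current dart
 2  find D_ℓ(a) by breadth-first search, expanding each of its nodes
 3  choose each b in D_ℓ(a)\{a} with probability 1/ℓ; otherwise b ← a
 4  find D_ℓ(b) in the same way; if a is not in D_ℓ(b) then b ← a
 5  go to a uniformly random position of b; return its route in the record

    Expand(γ), performed at most once per strand:
 6  nominate each position of γ independently with probability p
 7  for each nominated position, in order, holding a dart y:
 8      test it; skip it if y occurs earlier in γ
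            or on a previously expanded strand
 9      declare y a landmark; draw Poisson(λ) strands through y
10      test y and all landmarks declared before it
11      keep exactly those new strands that contain no earlier landmark
            and whose anchor is their first occurrence of y
```

Algorithm 2 runs the chains $P_N$ for growing $N$. Here $j_0$ is a sufficiently large constant.

**Algorithm 2: Search**

```
 1  for j = j0, j0+1, ...:
 2      N ← 2^j; x ← current dart
 3      take N−1 steps of P_N, recording the routes
 4      test x to count the steps that ended at x
 5      (halting version only) if there are at least 22j, halt
```

### 3.1 Mathematical Analysis

The *energy* of $f:\Omega\to\mathbb R$ under a chain $P$ is
$$\mathcal E_P(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}P(x,y)(f(x)-f(y))^2 .$$
Given $f$, let $F(a)$ and $\sigma^2(a)$ be the mean and variance of $f$ over the $S$ positions of a strand $a$. Put
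$$V=\sum_{a\in\Pi}\sigma^2(a),\qquad \mathcal D=\sum_{i=1}^hK^{-2i}\sum_{\{a,b\}\ K^i\text{-mutual}}(F(a)-F(b))^2 .$$

**Lemma 1.** *$W_\ell$ is a chain, and Algorithm 1 samples it using at most $2\ell$ expansions. For every $f$,*
$$\sum_{i=1}^h\frac{\mathcal E_{W_{K^i}}(f)}{SK^i}\ \ge\ \frac1\lambda\,\mathbb E\Big[\mathcal D+\frac VK\Big].\tag{2}$$

*Proof.* Lines 6–8 decide whether a dart is a landmark exactly once, at its first occurrence on an expanded strand. The decision uses a fresh coin of bias $p$.

Line 9 produces an independent Poisson$(\lambda\mu(\gamma))$ number of copies of each pair $(\gamma,t)$ with $\gamma_t=y$. Line 11 retains one anchor per sequence. The kept strands therefore have the law of $\Pi$ restricted to the sequences that contain $y$ and no earlier landmark. These sets of sequences are disjoint for different landmarks, and each is determined by the past. Thus the algorithm reveals $\Pi$ and the landmarks with their correct conditional laws.

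After a strand is expanded, all its landmarks and all strands through them are known, and hence so are its neighbors. Finding $D_\ell(a)$ requires expanding only its own nodes, and likewise for $D_\ell(b)$. Lines 3–4 then sample $A_\ell(a,\cdot)$.

The Mecke formula [11] states that $\mathbb E\sum_{a\in\Pi}\Psi(a,\Pi)=\lambda\sum_\gamma\mu(\gamma)\,\mathbb E\,\Psi(\gamma,\Pi+\gamma)$ for nonnegative $\Psi$. It gives
$$W_\ell(x,y)=\frac1{\lambda S}\,\mathbb E\sum_{a,b\in\Pi}n_a(x)A_\ell(a,b)n_b(y),$$
which is symmetric. For independent uniform positions of $a$ and $b$, the mean squared difference of $f$ is $(F(a)-F(b))^2+\sigma^2(a)+\sigma^2(b)$. Therefore
$$\mathcal E_{W_\ell}(f)=\frac S\lambda\,\mathbb E\Big[\frac1\ell\sum_{\{a,b\}\ \ell\text{-mutual}}(F(a)-F(b))^2+V\Big].$$
Dividing by $S\ell$ and summing over $\ell=K,\dots,K^h$ proves (2). ∎

We next define the property that passes from one level to the next. An *$S$-profile* is a function $f$ with $\min f\le0$ and $\max f\ge1$ such that $0<f(x)<1$ for fewer than $S$ darts $x$. A chain $P$ is *$S$-conducting* if it is positive semidefinite and $\mathcal E_P(f)\ge1/9$ for every $S$-profile $f$. Such a chain is irreducible, since otherwise some indicator function would be a profile of zero energy.

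**Lemma 2.** *Let $P$ be $S$-conducting.*

*(a) If $S\le|\Omega|$, then $\sum_{t=0}^{S-1}P^t(x,x)\le11$ for every $x$. For each integer $k\ge0$, the probability of at least $22k$ returns to $x$ within $S-1$ steps is at most $2^{-k}$.*

*(b) For $X\subseteq\Omega$ and $1\le t\le S$,*
$$\Phi_t(X):=\sum_{x\in X,\,y\notin X}P^t(x,y)\ \ge\ \tfrac1{81}\min\{|X|,|\Omega\setminus X|,t\}.$$

*(c) If $S\ge|\Omega|$ and $x\ne y$, the chain started at $x$ visits $y$ before returning to $x$ with probability at least $1/9$. Its expected time to reach $y$ is at most $9|\Omega|$.*

*Proof.* (a) Let $u=\sum_{t=0}^{S-1}P^t\mathbf 1_x$ and $\alpha=u(x)$. The entries of $u$ are nonnegative and sum to $S$. Hence $\min u\le1$, and fewer than $S$ entries exceed $1$. Moreover,
$$\mathcal E_P(u)=\langle u,\mathbf 1_x-P^S\mathbf 1_x\rangle\le\alpha.$$
If $\alpha>1$, then $(u-1)/(\alpha-1)$ is an $S$-profile. So $(\alpha-1)^2\le9\alpha$, which gives $\alpha\le11$. By Markov's inequality, $22$ returns have probability at most $1/2$. The strong Markov property gives the bound for $22k$.

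(b) Let $u=P^t\mathbf 1_X$ and $\Phi=\Phi_t(X)=\langle\mathbf 1_X,(I-P^t)\mathbf 1_X\rangle$. For each eigenvalue $\theta\in[0,1]$ of $P$, both $(1-\theta^t)^2$ and $t(1-\theta)\theta^{2t}$ are at most $1-\theta^t$. Hence
$$\|u-\mathbf 1_X\|_2^2\le\Phi\qquad\text{and}\qquad t\,\mathcal E_P(u)\le\Phi .$$
We may assume $9\Phi<\min\{|X|,|\Omega\setminus X|,t\}$. At most $9\Phi$ darts satisfy $|u-\mathbf 1_X|>1/3$, so $3u-1$ is an $S$-profile. Thus $\mathcal E_P(u)\ge1/81$ and $\Phi\ge t/81$.

(c) By the Dirichlet principle, the probability equals $\min\{\mathcal E_P(f):f(x)=0,\ f(y)=1\}$. The commute time between $x$ and $y$ equals $|\Omega|$ divided by this probability [13, Ch. 2]. Every such $f$ is an $S$-profile. ∎

**Lemma 3.** *Let $\mathcal L=\sum_i\alpha_i(I-Q_i)$ for chains $Q_i$ and $\alpha_i\ge0$. If $\langle f,\mathcal Lf\rangle\ge1$ for every $S$-profile $f$, then $e^{-\mathcal L}$ is $S$-conducting. In particular, the base chain is $2$-conducting.*

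*Proof.* The chain $P=e^{-\mathcal L}$ is positive semidefinite. Suppose that an $S$-profile $f$ has $\mathcal E_P(f)<1/9$, and let $u=Pf$. For $\theta\ge0$, both $(1-e^{-\theta})^2$ and $\theta e^{-2\theta}$ are at most $1-e^{-\theta}$. Hence $\|u-f\|_2^2<1/9$ and $\langle u,\mathcal Lu\rangle<1/9$. The first inequality gives $|u-f|<1/3$ everywhere, so $3u-1$ is an $S$-profile. The second then contradicts the hypothesis.

For the base chain, let $f$ be a $2$-profile. A shortest sequence of flips and turns from $\{f\le0\}$ to $\{f\ge1\}$ has at most two steps, so one step changes $f$ by at least $1/2$. If it is a flip, then $\mathcal E_{Q_{\rm flip}}(f)\ge1/4$. If it is a turn, then $\mathcal E_{Q_{\rm turn}}(f)\ge1/8$, because this energy is the sum of squared deviations from the mean at each node. ∎

The next lemma explains the choice of mutual pairs. They control a function on a whole ball, whatever the geometry of the graph.

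**Lemma 4.** *Let $F$ be a function on the nodes of any finite graph $H$. Suppose that $F$ changes by at most $2/K$ across each edge and that $\mathcal D\le K^{-4}$. Then $|F(a)-F(b)|\le2^{1-h}$ whenever $b\in D_M(a)$.*

*Proof.* Put $\varepsilon=2/K$. Let $\delta_i$ be the maximum of $|F(a)-F(b)|$ over all $a$ and all $b\in D_{K^i}(a)$, so that $\delta_0=0$. Fix $1\le i\le h$ and let $\ell=K^{i-1}$. We first show that
$$\operatorname{dist}(z,z')\le d\ \text{ and }\ |B(z,5d)|\le K\ell\quad\Longrightarrow\quad|F(z)-F(z')|\le2\delta_{i-1}+3\varepsilon.\tag{3}$$

This is immediate if $z'\in D_\ell(z)$ or $z\in D_\ell(z')$. Otherwise, let $U$ and $U'$ be the smallest balls around $z$ and $z'$ with more than $\ell$ nodes. Their radii are at most $d$. On each of them, $F$ is within $\delta_{i-1}+\varepsilon$ of its value at the center.

Any $u\in U$ and $u'\in U'$ are at distance at most $3d$, and their balls of radius $3d$ lie in $B(z,5d)$. So they are equal or $K\ell$-mutual. Consequently,
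$$\sum_{(u,u')\in U\times U'}(F(u)-F(u'))^2\le2(K\ell)^2\mathcal D\le\varepsilon^2\ell^2 .$$
The sum has more than $\ell^2$ terms, so some pair differs by at most $\varepsilon$. This proves (3).

Now let $b\in D_{K\ell}(a)$, and follow a shortest path from $a$ to $b$. Its length is less than $M$. At a node $z$ with remaining distance $\rho$, we have $B(z,\rho)\subseteq D_{K\ell}(a)$. If $\rho\ge5$, advance by $\lfloor\rho/5\rfloor\ge\rho/10$ edges and apply (3). Otherwise advance by one edge. At most $7\log M+5$ advances reach $b$. Hence
$$\delta_i+\varepsilon\le(21\log M+16)(\delta_{i-1}+\varepsilon)\le\tfrac w2(\delta_{i-1}+\varepsilon).$$
It follows that $\delta_h\le(w/2)^h\varepsilon=2^{1-h}$. ∎

**Lemma 5.** *Let $P$ be $S$-conducting with $2\le S\le N$. Fix $Z\subseteq\Omega$ with $|Z|\le N^2$ and $|\Omega\setminus Z|\ge S$. With probability $1-o(1)$, every dart of $Z$*

*(a) occupies at most $\beta$ positions in all of $\Pi$, and*

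*(b) lies on a strand whose component in $H$ contains a strand with a landmark outside $Z$.*

*Proof.* The full proof is in Appendix A. It reveals $\Pi$ in batches. The first batch covers $Z$. By Lemma 2(b), each further batch at least halves the number of covering components that have not yet reached a landmark outside $Z$. ∎

**Lemma 6.** *If $P$ is $S$-conducting and $2\le S\le N$, then $P'$ is $S'$-conducting. Consequently, $P_N$ is $N$-conducting on every connected graph.*

*Proof.* Let $f$ be an $S'$-profile. By Lemma 3, it suffices to show $\langle f,\mathcal L'f\rangle\ge1$. By (1), we may assume $\mathcal E_P(f)<K^{-6}$. Then every interval $(\alpha,\alpha+1/8)\subseteq(0,1)$ contains the values of at least $S$ darts. Otherwise $8(f-\alpha)$ would be an $S$-profile of energy below $1/9$.

Let $Z=\{x:1/8<f(x)<7/8\}$. We have $|Z|<S'\le N^2$, and the interval $(0,1/8)$ shows that $|\Omega\setminus Z|\ge S$. So Lemma 5 applies to $Z$.

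Call position $t$ of a strand $a\in\Pi$ *deviant* if $|f(a_t)-F(a)|>1/K$. If $V\le K^{-3}$, there are at most $SK^2V\le S/K$ deviant positions in total. They are determined by $\Pi$ and $f$. Given such a $\Pi$, the probability that any of them holds a landmark is therefore at most $pS/K\le\beta w/K=o(1)$.

Thus, with probability $1-o(1)$, all of the following hold:

1. Both conclusions of Lemma 5 are true.
2. Some dart $x_0$ with $|f(x_0)-1/2|<1/16$ is a landmark. This fails with probability at most $(1-p)^S=e^{-\beta w}$.
3. If $V\le K^{-3}$, then no deviant position holds a landmark.

We show that these imply $V>K^{-3}$ or $\mathcal D>K^{-4}$. Suppose that neither inequality holds. By item 3, $F$ changes by at most $2/K$ across each edge of $H$, so Lemma 4 applies.

Call a strand *central* if $|F-1/2|\le1/4$. Let $a$ be the strand through $x_0$ given by Lemma 5(b). Then $|F(a)-1/2|\le1/16+1/K$, so $a$ is central. Its component contains a strand with a landmark outside $Z$. That strand has $|F-1/2|\ge3/8-1/K$ and is not central. Let $b$ be a non-central strand nearest to $a$, at distance $R+1$.

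Every non-deviant position of a central strand lies in $Z$. So each strand in $B(a,R)$ has at least $S/2$ positions in $Z$, and Lemma 5(a) gives
$$|B(a,R)|\le2\beta|Z|/S\le2\beta M/K\le M .$$
Lemma 4, followed by one more edge, now gives
$$|F(b)-1/2|\le1/16+3/K+2^{1-h}<1/4,$$
a contradiction.

Hence $\mathbb E[\mathcal D+V/K]\ge K^{-4}/2$. By (1) and (2), $\langle f,\mathcal L'f\rangle\ge K^2/(2\lambda)\ge1$. The claim about $P_N$ follows by induction from the base chain. ∎

### 3.2 Time Complexity Analysis

A sampler has *cost* $(c,r)$ if, from every dart, it makes at most $c$ moves in expectation and returns a route of expected length at most $r$. We track both quantities because the many tests in a jump are charged to $r$ and do not lengthen the returned route. Their cost is then added at each level instead of being multiplied.

**Lemma 7.** *On every connected graph, one step of $P_N$ has expected number of moves and expected route length at most $\xi(N)$.*

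*Proof.* Let the sampler of $P$ have cost $(c,r)$, and consider an $\ell$-jump. Draw in advance the nominations and the Poisson counts for $2\ell$ expansions. Let $Y$ be one plus the number of these nominations plus the sum of these counts.

The expected number of nominations is at most $2\ell\beta w$. A binomial or Poisson variable of mean $\nu$ has third moment $O((1+\nu)^3)$. Hence
$$\mathbb E\,Y=O(\ell w^{10}),\qquad \mathbb E\,Y^3=O(\ell^3w^{30}).$$

Condition on these advance choices. The jump calls the sampler of $P$ at most $YS$ times. In expectation, these calls take at most $YSc$ moves and produce a record of length at most $YSr$. All other moves belong to $O(Y^2)$ tests and trips within the record, and the returned route is a path in the record. Since $w^{10}=o(K)$, the jump has cost
$$\big(K\ell Sc+(K\ell)^3Sr,\ \ K\ell Sr\big).$$

Inserting the rates in (1), the sampler of $P'$ has cost $(c',r')$ with
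$$r'\le K^6(1+hK)r\le K^8r,$$
$$c'\le K^6\big((1+hK)c+hK^3M^2r\big)\le K^8(c+K^2M^2r).$$
The base sampler has cost $(8,8)$. By induction, level $i$ satisfies
$$r_i\le8K^{8i},\qquad c_i\le8K^{8i}(1+iK^2M^2).$$

Level $i$ has scale $2K^{(h-1)i}$, so the last level has $K^{8i}\le K^8N^{8/(h-1)}$. Both of its costs are therefore at most
$$N^{8/(h-1)}M^{O(1)}=\exp\Big(O\Big(\frac{\log N}{h}+h^2\log\log N\Big)\Big)\le\xi(N).\qquad∎$$

## 4 Results

We first analyze the solver, then transfer it to MAMT, and finally compare the result with all cohesive algorithms.

**Theorem 1.** *Consider a walker with one pebble in a connected anonymous graph with $m$ edges, where $m$ is unknown.*

*(a) Without its halting rule, Algorithm 2 reaches any given node in $O(m\,\xi(m))$ expected moves.*

*(b) Fix $\delta>0$ and take $j_0\ge\log(2/\delta)$. With the halting rule, Algorithm 2 halts after $O_\delta(m\,\xi(m))$ expected moves. With probability at least $1-\delta$, it has then visited every node.*

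*Proof.* By Lemma 7, phase $j$ costs $O(2^j\xi(2^j))$ expected moves, conditionally on the past. This bound grows by at most a constant factor per phase.

(a) Once $2^j\ge2m$, Lemmas 6 and 2(c) show that phase $j$ misses the given node with probability at most $18m/2^j$. These probabilities decrease geometrically. Hence the total expected cost is within a constant factor of the bound for the first phase with $2^j\ge36m$.

(b) We bound the probability that phase $j$ halts while some node is unvisited. If $2^j\le2m$, it is at most $2^{-j}$ by Lemma 2(a). Otherwise, by Lemma 2(c), each excursion from $x$ visits any given other dart with probability at least $1/9$. The probability is then at most $2m(8/9)^{22j}\le2^{-j}$. The sum over $j\ge j_0$ is at most $\delta$.

The stationary distribution is uniform, so the mean return time to $x$ is $2m$. By Markov's inequality, phase $j$ fails to halt with probability at most $44mj/2^j$. As in (a), the expected cost is dominated by a phase with $2^j=O_\delta(m\log m)$. ∎

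We use the following result of Rau et al. [16, Theorem 1 and Corollary 1]. Suppose that a single-agent solver first reaches a neighbor of $g$ at time $k_g-1$. Then their algorithm, run with this solver, brings $n$ agents from $s$ to $g$ without conflicts in at most $k_g+2(n-1)$ steps. We apply it to a solver that replays a fixed port sequence, which needs no node recognition.

**Theorem 2.** *There is a randomized MAMT algorithm for anonymous mazes that never causes a conflict and has expected makespan at most $2n+O(m\,\xi(m))$ for every $n\ge2$.*

*Proof.* If $g$ is within distance two of $s$, the first agent senses it after at most one move, and the agents run the algorithm of [16]. Assume otherwise, and let $v_0$ be the neighbor of $s$.

*Initialization.* The first two agents are *scouts*. In three steps, the first moves through $v_0$ to another neighbor of $v_0$, and the second moves to $v_0$.

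If there is a third agent, it stays at $s$ and announces itself at every step. The scouts then ignore the port leading to it and work in the connected graph $\mathcal G-s$. If there is none, they work in $\mathcal G$.

*Simulating the walker.* The scouts run Algorithm 2 from $v_0$ without the halting rule. One scout stands on the walker's node and holds its state. The other stands on the pebble's node if that is a different node, and on an adjacent node otherwise. A move of the walker from $u$ to $v$ is performed as follows.

- If the other scout is at $v$, it receives the state and learns the entry port from the message. Neither scout moves.
- Otherwise, the scout at $u$ moves to $v$. If the pebble was at $u$, whether carried or not, the other scout moves to $u$ in the following time step.

Both cases preserve the invariant and cause no conflict. The scout holding the state always knows whether the pebble is on its node. We allot exactly two time steps to each simulated move.

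*Delivery.* Suppose that the walker first reaches a neighbor of $g$ after $T$ moves. It retraces its walk to $v_0$, collecting the pebble on the way, and gives the port sequence to the third agent, if there is one. It then repeats the walk with the pebble. Three further steps bring both scouts to $g$.

The third agent knows $T$, so it can wait until this has happened. The remaining $n-2$ agents then run the algorithm of [16], replaying the known walk with $k_g=T+2$.

The makespan is at most $7T+2n+O(1)$. By Theorem 1(a), $\mathbb E\,T=O(m\,\xi(m))$. ∎

The scouts may lose contact during a test. In contrast, the algorithm of [16] is cohesive [16, Lemmas 4 and 5], as is every algorithm for one agent. The next theorem shows that almost-linear makespan requires giving up cohesion whenever $n\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

**Theorem 3.** *There is a constant $C_0$ with the following property. For all $n\ge1$ and $m\ge C_0n$, every randomized cohesive algorithm for $n$ agents has expected makespan $\Omega(m^2/(n(\log\log m)^2))$ on some anonymous maze with at most $m$ edges and maximum degree three.*

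*Proof.* *Construction.* Let $J\ge2$ and $\kappa=\lceil\log(J+1)\rceil$. Let $\Gamma$ be the $2\times(\kappa+1)$ grid with a pendant edge at one corner. The free end of that edge is the *terminal*. Fix port numbers and a spanning tree of $\Gamma$. There are $\kappa$ non-tree edges.

For nonzero $x\in\mathbb F_2^\kappa$, form $\Gamma_x$ from two copies of $\Gamma$ by letting the $i$-th non-tree edge cross between the copies exactly when the $i$-th coordinate of $x$ is $1$. This graph is connected and has two terminals. A closed walk from the terminal of $\Gamma$ has a vector $c\in\mathbb F_2^\kappa$ that counts its uses of the non-tree edges modulo two. Its lift to $\Gamma_x$ ends at the other terminal exactly when $\langle c,x\rangle=1$.

Choose $x_0,\dots,x_{J-1}$ independently and uniformly among the nonzero vectors. Take nodes $0,\dots,2^J-1$, called *hubs*, and build the maze as follows.

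- For $1\le i<2^J$, *link $i$* is a copy of $\Gamma_{x_\nu}$ with terminals $i-1$ and $i$, where $2^\nu$ is the largest power of two dividing $i$.
- Links $0$ and $2^J$ are single copies of $\Gamma$, attached at the first and last hub. They lead to no other hub.
- Every hub has a pendant edge. The leaves at the first and last hub are $s$ and $g$.
- At each hub, ports $1,2,3$ lead to the leaf, the odd link, and the even link.

Finally, replace every edge by a path of $3n$ edges, with matching port numbers on corresponding paths. The maze has $\Theta(n\kappa2^J)$ edges, maximum degree three, and girth at least $12n$. For all choices of the vectors, it covers the same port-labeled graph, namely a hub with one leaf and two copies of $\Gamma$, subdivided in the same way.

*The team learns nothing about the vectors.* Fix the agents' random choices. We claim that, until the goal is sensed, the execution is the projection of one fixed execution in the common universal covering tree.

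Suppose that this holds up to some time, with all active agents within distance $2(n-1)$ of agent 1 in the tree. After one step they are within distance $2n$. By the girth bound, the projection is an isomorphism on the ball of radius $2n+2$. Hence all observations and messages agree in the two executions. Cohesion then restores the bound $2(n-1)$, which proves the claim.

Thus agent 1 follows a port sequence that does not depend on the vectors. It must visit the last hub no later than the time at which the goal is first sensed.

Cut the first $T$ steps of this sequence at visits to hubs. Only an excursion into a link with a nonzero vector $c$ can change the hub, and such an excursion takes at least $12n$ steps. List these vectors, inserting zeros so that they refer alternately to the odd and the even link at the current hub, starting with the odd link. The result is a *word* of at most $T/n$ letters.

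*Contracting the word.* Consider a word of $t$ letters, and reveal $x_0$. Call an odd-numbered letter $c$ *effective* if $\langle c,x_0\rangle=1$. This has probability at most
$$q=2^{\kappa-1}/(2^\kappa-1)\le2/3.$$

Merge hubs $2i$ and $2i+1$ into a new hub $i$, and rename link $2i$ as link $i$. This gives the same arrangement of links for $J-1$, with vectors $x_1,\dots,x_{J-1}$.

At each old hub, the agent has access to exactly one of the new links. It starts with access to link $0$. An even-numbered letter preserves the accessible link. An effective letter switches it to the other link at the same new hub, which has the opposite parity. The remaining letters do nothing.

Define the $k$-th letter of a new word as the sum of the even-numbered letters after the $k$-th effective letter and before the next one, if any. The new word again alternates, starts with an odd link, and does not depend on $x_1,\dots,x_{J-1}$. Its expected length is at most $q(t+1)/2$. If the old word visits the last hub, it first does so by an effective letter. Hence the new word visits the last new hub.

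After $J-1$ contractions, two hubs remain, and the word must be nonempty to visit the second. By Markov's inequality, the original word visits the last hub with probability at most
$$t\,(q/2)^{J-1}+\sum_{i\ge1}(q/2)^i\ \le\ e\,t\,4^{-(J-1)}+\tfrac12 .$$
Here we used $2q\le1+1/J$.

For $T=\lfloor n4^{J-1}/12\rfloor$, this probability is less than $3/4$. Averaging over the agents' random choices, some choice of the vectors gives expected makespan $\Omega(n4^J)$. Take $J$ maximal subject to the maze having at most $m$ edges. Then $2^J=\Omega(m/(n\kappa))$ and $\kappa=O(\log\log m)$, which proves the theorem. ∎

## 5 Conclusion

Two randomized agents can traverse an anonymous maze in expected time within a subpolynomial factor of Trémaux's bound, and each further agent adds two time steps to the guarantee. A lone agent, or a team of fixed size that stays connected, needs almost quadratic time in the worst case.

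The upper bound is asymptotic. Its constants are large, and the scouts store and exchange long routes. It remains open whether $\xi(m)$ can be replaced by a polylogarithmic factor, and whether two agents can achieve almost-linear time deterministically or with little memory.

## Appendix A: Proof of Lemma 5

Only strands that meet $Z$ matter, so we discard all others. Call a quantity *negligible* if it is at most $N^{O(1)}e^{-cw}$ for an absolute constant $c>0$. Since $w\ge\log^2N$, a sum of $N^{O(1)}$ such terms is $o(1)$.

*Batches and marks.* Let $I=\lceil2\log N\rceil+1$. Split $\Pi$ into independent Poisson batches: $\Pi_0$ of intensity $w\mu$, batches $\Pi_1,\dots,\Pi_I$ of intensity $w^3\mu$ each, and a remainder. This is possible because $w+Iw^3\le\lambda$.

For the analysis only, *mark* every position of every strand independently with probability $1-e^{-w/S}$.

*Typical behavior.* The following four statements hold except with negligible probability.

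**(E1)** Every dart of $Z$ lies on at least one and at most $2w$ strands of $\Pi_0$.

Under $\mu$, conditioned on containing $x$, a strand has at most $11$ occurrences of $x$ on average. This follows from Lemma 2(a) and the Markov property at the first occurrence. Since $\sum_\gamma\mu(\gamma)n_\gamma(x)=1$, the strands containing $x$ have $\mu$-measure between $1/11$ and $1$. Poisson tail bounds give (E1).

**(E2)** No strand contains a dart more than $w$ times.

A strand drawn through $x$ consists of two runs of $P$ from $x$. If it violates (E2), one of the runs visits some dart more than $w/2$ times. Apply Lemma 2(a) at each possible time of the first such visit. This bounds the probability by $2Se^{-\Omega(w)}$. The expected number of violating strands is at most $\lambda|Z|$ times this bound.

**(E3)** No dart of $\Omega$ lies on more than $2\lambda$ strands.

The number of strands through a dart $y$ is Poisson with some mean $\nu_y\le\lambda$. Since all strands meet $Z$, we have $\sum_y\nu_y\le\lambda|Z|S$. A Poisson variable $U$ of mean $\nu\le\lambda$ satisfies
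$$\Pr(U>2\lambda)\le\nu\Pr(U\ge2\lambda)\le\nu e^{-\lambda/3}.$$
Summing over $y$ proves (E3), whatever the size of $\Omega$.

**(E4)** Every strand of $\Pi_0$ with at least $S/2$ positions outside $Z$ has a marked position outside $Z$.

The expected number of exceptions is at most $w|Z|e^{-w/2}$.

By (E2) and (E3), each dart occupies at most $2\lambda w=\beta$ positions. This proves (a).

Given such a $\Pi$, different darts receive marks independently, each with probability at most $1-e^{-\beta w/S}=p$. We may therefore couple the marks with the landmarks so that every marked position holds a landmark. It remains to prove (b) using marks.

*Owners.* Condition on $\Pi_0$ and its marks, assuming that they satisfy (E1), (E2), and (E4). Call a strand of $\Pi_0$ *inner* if more than $S/2$ of its positions lie in $Z$.

An inner strand contains at least $S/(2w)$ distinct darts of $Z$. By (E1), any $k$ inner strands therefore cover at least $kS/(4w^2)$ darts of $Z$. By Hall's theorem, we can assign to every inner strand $\lfloor S/(4w^2)\rfloor$ of its darts in $Z$, with no dart assigned twice. Assign each remaining dart of $Z$ to any strand of $\Pi_0$ that contains it.

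Every dart of $Z$ now has an *owner*. An inner strand that owns any dart owns at least
$$\max\{1,\lfloor S/(4w^2)\rfloor\}\ge S/(8w^2)$$
darts.

*Merging.* We merge components in rounds, as in Borůvka's spanning tree algorithm. Let $H_i$ be the graph on the strands of $\Pi_0,\dots,\Pi_i$ in which two strands are adjacent if they share a dart that is marked in at least one of them. Under the coupling, $H_i$ is a subgraph of $H$.

Call a component of $H_i$ *pending* if it owns a dart and has no marked position outside $Z$. There are at most $N^2$ pending components.

Condition on the batches up to $i$ and their marks. Consider a pending component, and let $X\subseteq Z$ be the set it owns. By (E4), its owners are inner, so $|X|\ge S/(8w^2)$. Also $|\Omega\setminus X|\ge S$.

Any $k\le S$ positions include a mark with probability at least $k/(2S)$. Write $n_\gamma(X)=\sum_{x\in X}n_\gamma(x)$. The number of strands of $\Pi_{i+1}$ with marked positions both in $X$ and outside $X$ is Poisson, with mean at least
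$$\frac{w^3}{4S^2}\sum_\gamma\mu(\gamma)\,n_\gamma(X)\,n_\gamma(\Omega\setminus X)=\frac{w^3}{4S^3}\sum_{t\ne t'}\Phi_{|t-t'|}(X).$$
At least $S^2/4$ ordered pairs of positions satisfy $|t-t'|\ge S/4$. For each of them, Lemma 2(b) gives $\Phi_{|t-t'|}(X)\ge S/(648w^2)$. The mean is thus $\Omega(w)$. Except with negligible probability, such a strand exists for every pending component.

This strand is adjacent to the component. Its marked position outside $X$ either lies outside $Z$ or holds a dart owned by another component. In the first case the component ceases to be pending. In the second case the two components merge. Hence every pending component of $H_{i+1}$ contains at least two pending components of $H_i$.

Since $2^I>N^2$, no component of $H_I$ is pending. The owner of every dart of $Z$ is therefore connected in $H$ to a strand with a landmark outside $Z$. This proves (b). ∎
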